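\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\br}{\langle}
\newcommand{\ke}{\rangle}

\title{A Short Proof of the Breakdown of Universality\\ in One-Cut Multi Trace Matrix Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We give a short proof of the formula of Iso and Kavalov for the smoothed two point correlator of a matrix model with products of two traces in its potential. As in their work, the correlator is the linear response of the large $N$ saddle point density, and a certain finite determinant is assumed not to vanish. We need only $C^2$ potentials and test functions, and bounded one-cut densities whose end points move continuously. The saddle point equation is never solved and the end points are never differentiated. An appendix shows that the covariances at finite $N$ converge to the same formula, provided that the data are analytic near the cut, the cut is regular, and the eigenvalues condense on it with probability $1-o(N^{-2})$.
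\end{abstract}

\section{Introduction}

Since the work of Wigner, Dyson and Mehta on nuclear spectra \cite{Mehta}, random matrices have been useful largely because their eigenvalue correlations depend so little on the statistical weight. This happens on the scale of the level spacing, and again on the scale of the whole spectrum once the rapid oscillations are averaged out. Our subject is the second scale.

Let the weight be $e^{-N\tr V(M)}$, and suppose that the eigenvalues fill one interval $[a,b]$. Ambj\o rn, Jurkiewicz and Makeenko \cite{AJM} and Br\'ezin and Zee \cite{BZ} found that the smoothed correlator of the eigenvalue density depends on $V$ only through $a$ and $b$. Beenakker \cite{Bee} extended this to the orthogonal, unitary and symplectic classes, labelled by $\lambda=1/2,1,2$. The correlator is
\begin{equation}
C(x,y)=\frac{1}{2\pi^2\lambda}\frac{\partial}{\partial y}
\left\{\sqrt{\frac{(y-a)(b-y)}{(x-a)(b-x)}}\;\frac{P}{y-x}\right\},
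\label{univ}
\end{equation}
where $P$ denotes the principal value. The absence of $V$ and the factor $1/\lambda$ are the random matrix counterparts of universal conductance fluctuations \cite{BeeRMP}.

The symmetry of the ensemble also permits products of traces \cite{DDSW}:
\begin{equation}
\frac1Z\exp\Big(-N\tr V(M)-\frac12\sum_{\alpha,\beta=1}^k
\omega_{\alpha\beta}\tr W_\alpha(M)\,\tr W_\beta(M)\Big).
\label{weight}
\end{equation}
Here $\omega$ is a real symmetric matrix of any signature. Iso and Kavalov \cite{IK} showed that (\ref{univ}) then acquires a correction of finite rank which depends on the $W_\alpha$. A similar correction occurs in fixed trace ensembles \cite{ACMV}.

The difficulty is that the cut moves when $V$ is varied. In \cite{IK} the singular integral equation for the density is solved, a linear system is solved for the moments of the $W_\alpha$, and a second system shows that the derivatives with respect to $a$ and $b$ cancel. The shortest earlier route we know combines the auxiliary variable of \cite[section 4]{IK} with Beenakker's derivation of (\ref{univ}). That derivation is brief, but it takes for granted that the density and the end points are differentiable in $V$, and it quotes the general solution of the singular integral equation.

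In this letter we instead subtract two saddle point equations on the overlap of their cuts. Beyond each end of the overlap at most one of the two densities is present, so their difference has a definite sign there. This sign controls the whole effect of the moving end points. No inversion formula is needed, and the existence of the derivative is a conclusion.

In section 2 we carry out the subtraction and obtain an inequality which implies (\ref{univ}). In section 3 the same inequality gives the formula of \cite{IK}. Section 4 compares the argument with earlier ones. Appendix A contains the one integral that we use. Appendix B treats the covariances at finite $N$ under stronger assumptions, and Appendix C gives an example.

\section{Single Trace Matrix Model}

The eigenvalues have the weight $e^{-H}$, where
\begin{equation}
H=N\sum_i V(x_i)-\lambda\sum_{i\ne j}\ln|x_i-x_j|
\label{H}
\end{equation}
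and $\lambda$ may be any positive number. We put $\rho=N^{-1}\sum_i\delta(x-x_i)$, and we write $\mu(f)=\int f\mu$ for any density $\mu$. Potentials and test functions are real and of class $C^2$ near the cuts.

The large $N$ saddle point equation for a potential $U$ is \cite{BIPZ}
\begin{equation}
2\lambda\,P\!\int\frac{\mu(y)\,dy}{x-y}=U'(x).
\label{saddle}
\end{equation}
By a \emph{one-cut solution} we mean a bounded probability density $\mu$ which vanishes outside a compact interval, its cut, and satisfies (\ref{saddle}) almost everywhere on that interval. Boundedness takes the place of the condition in \cite{IK} that the density vanish at the end points.

If $V$ is replaced by $V+tg$, then $\partial_t\br\rho(f)\ke=-\br\tr f\,\tr g\ke_c$. As in \cite{Bee,IK}, the smoothed correlator is obtained by putting the saddle point density $\rho_t$ in place of $\br\rho\ke$:
\begin{equation}
K(f,g)=-\frac{d}{dt}\rho_t(f)\Big|_{t=0}.
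\label{defK}
\end{equation}
Its kernel is denoted $N^2\br\rho(x)\rho(y)\ke_c$. Throughout, $\rho_t$ is a one-cut solution for small $t$, and its end points tend to the end points $a,b$ of $\rho_0$ as $t\to0$.

On an interval $I=[m-r,m+r]$ we expand in Chebyshev polynomials and set
\begin{equation}
f(m+r\cos\theta)=\sum_{n\ge0}f_n\cos n\theta,\qquad
C_I(f,g)=\frac1{4\lambda}\sum_{n\ge1}n f_n g_n .
\label{defC}
\end{equation}
By Parseval's identity the $C^2$ norm of $f$ bounds $\sum n^4f_n^2$, and hence also $\sum n|f_n|$. By dominated convergence $C_I(f,g)$ is continuous in the end points of $I$. We abbreviate $C_{[a,b]}$ to $C$. Its kernel is (\ref{univ}), as Appendix A recalls.

Now take one-cut solutions for two potentials $U$ and $U+u$ whose cuts overlap in an interval $I$. Let $\Delta$ be the second density minus the first, so that $\Delta(1)=0$. Rescale so that $I=[-1,1]$, and suppose that both cuts lie in $[-1-d,1+d]$ with $d\le1$. For real $y$ write
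\[
y=\tfrac12(z+z^{-1}),\qquad s=\tfrac12(z-z^{-1}),\qquad |z|\ge1 .
\]
Then $s^2=y^2-1$. On $I$ we have $|z|=1$ and $s$ is imaginary. Off $I$ both $z$ and $s$ are real and have the sign of $y$.

On $I$ the function $\Delta$ satisfies (\ref{saddle}) with right side $u'$. We put $x=\cos\theta$, integrate against $\cos n\theta\,d\theta$ and exchange the two integrals. By (\ref{exch}) and (\ref{int}),
\begin{equation}
\int_0^\pi u'(\cos\theta)\cos n\theta\,d\theta
=-2\pi\lambda\,\Delta\Big(\re\frac{z^{-n}}{s}\Big),\qquad n\ge0 .
\label{key}
\end{equation}
We use this identity twice.

First subtract the case $n+1$ from the case $n-1$. The left side becomes $2\int_0^\pi u'\sin\theta\sin n\theta\,d\theta=\pi nu_n$, and so $\Delta(\re z^{-n})=-nu_n/4\lambda$. Multiplying by $f_n$ and summing gives
\begin{equation}
\Delta(p)=-C_I(f,u),\qquad p=\sum_{n\ge0}f_n\re z^{-n}.
\label{first}
\end{equation}
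On $I$ we have $p=f$. Off $I$ we compare both functions with their common value at the nearer end of $I$. Since $|y|-1\le|s|$ and $1-|z|^{-n}\le2n|s|$,
\begin{equation}
|f-p|\le c_f|s|,\qquad c_f=\sup|f'|+2\sum_n n|f_n| .
\label{mismatch}
\end{equation}

Next take $n=0$ and $n=1$ in (\ref{key}). Using $z^{-1}=y-s$ and $\Delta(1)=0$, we see that
\[
\int_{|y|>1}\frac{\Delta(y)}{s}\,dy
\qquad\mbox{and}\qquad
\int_{|y|>1}\frac{y\,\Delta(y)}{s}\,dy
\]
are both at most $\sup_I|u'|/2\lambda$ in modulus. At most one of the two cuts extends beyond a given end of $I$, so $\Delta$ has a constant sign on $y>1$ and a constant sign on $y<-1$. If these signs are opposite, the first integrand does not change sign. If they agree, the second does not. In either case
\begin{equation}
\int_{|y|>1}\frac{|\Delta(y)|}{|s|}\,dy\le\frac{1}{2\lambda}\sup_I|u'| .
\label{second}
\end{equation}

Where $\Delta\ne0$ off $I$ we have $s^2\le3d$, so (\ref{mismatch}) gives $|f-p|\le3dc_f/|s|$. Together with (\ref{first}) and (\ref{second}) this yields
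\begin{equation}
\big|\Delta(f)+C_I(f,u)\big|\le\frac{3\,d\,c_f}{2\lambda}\,\sup_I|u'| .
\label{main}
\end{equation}

For the single trace model take $\Delta=\rho_t-\rho_0$ and $u=tg$. As $t\to0$ the overlap tends to $[a,b]$, $d$ tends to zero and $c_f$ stays bounded. Dividing (\ref{main}) by $t$ gives $K=C$, which is the universal correlator (\ref{univ}).

\section{Multi Trace Matrix Model}

For the weight (\ref{weight}) we add $\frac12N^2\rho(W)\cdot\omega\rho(W)$ to $H$, where $W=(W_1,\dots,W_k)$. The saddle point equation is again (\ref{saddle}), now with a self-consistent potential. After the replacement $V\to V+tg$ this potential is
\begin{equation}
U_t=V+tg+W\cdot\omega\,\rho_t(W).
\label{Ut}
\end{equation}
Let $C(W,W)$ be the matrix with entries $C(W_\alpha,W_\beta)$. As in \cite{IK}, we define
\begin{equation}
\Omega=1+C(W,W)\,\omega,\qquad \sigma=\omega\,\Omega^{-1},
\label{Omega}
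\end{equation}
assuming that $\det\Omega\ne0$.

In (\ref{main}) the function $u$ is arbitrary, so it may depend on $\Delta$. We take $\Delta=\rho_t-\rho_0$ and $u=tg+W\cdot\omega\Delta(W)$. As $t\to0$ we get
\begin{equation}
\Delta(f)+C(f,W)\cdot\omega\Delta(W)=-t\,C(f,g)+o(1)\,\big(|t|+|\Delta(W)|\big).
\label{linear}
\end{equation}
For $f=W_1,\dots,W_k$ the left side is $\Omega\Delta(W)$. Since $\Omega$ is invertible, it follows first that $\Delta(W)=O(t)$, and then that
\[
\Delta(W)=-t\,\Omega^{-1}C(W,g)+o(t).
\]
Substituting this in (\ref{linear}) and dividing by $t$ proves the main result.

\begin{theorem}
Let $\lambda>0$, and let $V,W_\alpha,f,g$ be $C^2$ near $[a,b]$. For small $t$ let $\rho_t$ be a bounded one-cut solution for the potential (\ref{Ut}), with end points tending to the end points $a,b$ of $\rho_0$. If $\det\Omega\ne0$, then the derivative (\ref{defK}) exists and
\begin{equation}
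K(f,g)=C(f,g)-\sum_{\alpha,\beta=1}^kC(f,W_\alpha)\,\sigma_{\alpha\beta}\,C(W_\beta,g).
\label{result}
\end{equation}
\end{theorem}

To write the result as in \cite{IK}, introduce the operator
\begin{equation}
(\hat Gg)(x)=\frac1{2\pi^2\lambda}\,P\!\int_a^b
\sqrt{\frac{(y-a)(b-y)}{(x-a)(b-x)}}\;\frac{g'(y)}{y-x}\,dy .
\label{Ghat}
\end{equation}
By Appendix A, $\int_a^b f\,\hat Gg\,dx=-C(f,g)$. Thus $\Omega$ and $\sigma$ are the matrices of \cite{IK}, and (\ref{result}) is their formula
\begin{equation}
N^2\br\rho(x)\rho(y)\ke_c=C(x,y)-\sum_{\alpha,\beta=1}^k
(\hat GW_\alpha)(x)\,\sigma_{\alpha\beta}\,(\hat GW_\beta)(y).
\end{equation}
The potential $V$ still enters only through $a$ and $b$, while the $W_\alpha$ appear explicitly. For the single product $\tr W_1\,\tr W_2$, with $C_{\alpha\beta}=C(W_\alpha,W_\beta)$, we have
\begin{equation}
\sigma=\frac1{(1+C_{12})^2-C_{11}C_{22}}
\begin{pmatrix}-C_{22}&1+C_{12}\\ 1+C_{12}&-C_{11}\end{pmatrix}.
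\end{equation}

In (\ref{defK}), as in \cite{IK}, the limit $N\to\infty$ is taken before the derivative. The following complement, proved in Appendix B, gives conditions under which the opposite order leads to the same answer.

\begin{theorem}
Let $\lambda>0$, let the weight (\ref{weight}) be normalizable, and let $\rho_0$ be a one-cut solution on $[a,b]$ for the potential $U_0$, with $\det\Omega\neq0$. Assume that
\begin{enumerate}
\item[(i)] $V$ and the $W_\alpha$ are analytic near $[a,b]$;
\item[(ii)] the cut is regular: $\rho_0(x)\ge c\sqrt{(x-a)(b-x)}$ on $[a,b]$ for some $c>0$;
\item[(iii)] for each $\epsilon>0$ and each bounded continuous $h$, with probability $1-o(N^{-2})$ all eigenvalues lie in $[a-\epsilon,b+\epsilon]$ and $|\rho(h)-\rho_0(h)|\le\epsilon$.
\end{enumerate}
Then, for bounded measurable $f,g$ which are analytic near $[a,b]$, the covariance $\br\tr f\,\tr g\ke_c$ tends to the right side of (\ref{result}) as $N\to\infty$.
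\end{theorem}

\section{Discussion}

Universality and its breakdown both come from the inequality (\ref{main}). The density always responds to the change $u$ of the self-consistent potential through the universal form $C$. In the multi trace model $u$ contains a feedback term besides the applied perturbation, and eliminating that term produces $\Omega^{-1}$.

The same proof covers products of more than two traces. Let the interaction be $N^2\Phi(\rho(W))$ with $\Phi$ of class $C^2$, and assume in addition that $\rho_t(W)\to\rho_0(W)$. Then (\ref{linear}) holds with $\omega$ equal to the Hessian of $\Phi$ at $\rho_0(W)$, and (\ref{result}) follows if $\det\Omega\ne0$.

Several ingredients are old. The linear response approach is Beenakker's \cite{Bee}. The Chebyshev form of $C$ appears in Johansson's work \cite{Joh}. When the two cuts coincide, (\ref{first}) is a form of Haagerup's lemma, which Ledoux and Popescu \cite{LP} use to study perturbations of the logarithmic energy. The cases $n=0,1$ of (\ref{key}) are versions of the usual end point conditions. Derivatives of equilibrium measures in analytic external fields are treated in \cite{MOR}. The step we have not found elsewhere is to work on the overlap and use the sign of $\Delta$ to get (\ref{second}). It replaces the explicit solution, the differentiation of the end points and the proof that their contributions cancel. It also makes no use of the rate at which the density vanishes at an edge.

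For Theorem 2 the closest work is that of Borot, Guionnet and Kozlowski \cite{BGK}. They prove much more, namely expansions to all orders for analytic, off-critical, locally strictly convex mean field models. Condition (iii) is the qualitative input which comes from large deviations; see Theorem 2.1 and section 3.1 of \cite{BGK}. From that point on they use quantitative concentration estimates, Fredholm theory and a bootstrap of the loop equations. Appendix B shows that for the leading covariance one integration by parts and an explicit inverse suffice.

Like \cite{IK}, Theorem 1 assumes that the one-cut solution persists under the perturbation. We make no claim about the covariances at finite $N$ when the potentials are not analytic or the cut is not regular.

\section*{Appendix A}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

We use the classical theorem of M.~Riesz \cite{Riesz}: the Hilbert transform is bounded on $L^q(\mathbb R)$ for $1<q<\infty$, and
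\begin{equation}
\int dx\,\phi(x)\,P\!\int\frac{\mu(y)\,dy}{x-y}
=\int dy\,\mu(y)\,P\!\int\frac{\phi(x)\,dx}{x-y}
\label{exch}
\end{equation}
for $\phi\in L^q$ and $\mu\in L^{q/(q-1)}$. In (\ref{key}) we take $q=3/2$, $\mu=\Delta$, and $\phi=\cos n\theta/\sqrt{1-x^2}$ on $I$ and zero elsewhere. The inner integral is then given by
\begin{equation}
P\!\int_0^\pi\frac{\cos n\theta\,d\theta}{y-\cos\theta}=\pi\re\frac{z^{-n}}{s},
\qquad n\ge0,\quad y\in\mathbb R\setminus\{\pm1\}.
\label{int}
\end{equation}
Indeed, for complex $y$ off $I$ the geometric series gives
\[
\frac{s}{y-\cos\theta}=1+2\sum_{n\ge1}z^{-n}\cos n\theta ,
\]
so the integral equals $\pi z^{-n}/s$. For $y$ inside $I$ the principal value is the real part of the limit from above.

It remains to identify the kernel of $C$. Let $[a,b]=[-1,1]$, $x=\cos\theta$ and $y=\cos\varphi$. Then $\sqrt{1-y^2}\,g'(y)=\sum ng_n\sin n\varphi$, with uniform convergence. The difference of the cases $n\mp1$ of (\ref{int}) gives $P\int_{-1}^1\sin n\varphi\,dy/(y-x)=-\pi\cos n\theta$. By the $L^2$ continuity of the Hilbert transform we may integrate (\ref{Ghat}) term by term:
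\begin{equation}
(\hat Gg)(x)=-\frac{1}{2\pi\lambda\sin\theta}\sum_{n\ge1}ng_n\cos n\theta .
\end{equation}
Hence $\int f\,\hat Gg\,dx=-C(f,g)$. Moving the derivative in (\ref{Ghat}) off $g$ shows that $C$ has the distributional kernel (\ref{univ}).

\section*{Appendix B}
\setcounter{equation}{0}
\renewcommand{\theequation}{B.\arabic{equation}}

We prove Theorem 2 by solving the loop equation \cite{AJM,Joh} before averaging it. Writing a linear statistic as a divergence plus a small remainder is an idea used for single trace models in \cite{LLW,AHMP}. Bounding moments of the loop equation, and dividing it by the function $Q$ below on a contour, are devices found in \cite[section 2]{BMP}, where the contour argument is traced to Bourgade, Erd\H os and Yau.

\medskip\noindent\emph{Preliminaries.}
Take $[a,b]=[-1,1]$ and $U=U_0$. For complex $w$ off the cut write $w=\frac12(z+z^{-1})$ and $s=\frac12(z-z^{-1})$ with $|z|>1$. Let $G(w)$ and $G_0(w)$ be the integrals of $1/(w-x)$ against $\rho$ and $\rho_0$. The sign $\equiv$ will mean equality up to a function which is holomorphic across the cut.

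Integrating (\ref{saddle}) against $\rho_0(x)/(w-x)$ and symmetrizing gives $U'G_0\equiv\lambda G_0^2$. Hence $Y=U'-2\lambda G_0$ has a holomorphic square near the cut. This square is real on the real axis, and nonnegative there off the cut. Almost everywhere on the cut $\operatorname{Im}Y(x+i0)=2\pi\lambda\rho_0>0$, so $Y^2=-(2\pi\lambda\rho_0)^2$. By (ii), the only zeros of $Y^2$ on the cut are simple zeros at $\pm1$. Therefore
\begin{equation}
U'-2\lambda G_0=Qs,
\label{Q}
\end{equation}
where $Q$ is holomorphic and has no zeros near the cut.

Fix an ellipse $\Gamma=\{|z|=r\}$ so thin that $V,W,f,g$ and $Q^{\pm1}$ are holomorphic on and inside it. From now on $\equiv$ refers to functions holomorphic on and inside $\Gamma$. Let $J$ be a closed interval inside $\Gamma$ with the cut in its interior. We condition on the event that all $x_i$ lie in $J$. By (iii) this changes $\br\tr f\,\tr g\ke_c$ by $o(1)$, and (iii) remains true.

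Let $\|\cdot\|$ be the norm of $L^2(|z|=r)$, and put
\[
\phi[f]=\frac1{2\pi i}\oint_\Gamma f\phi\,dw,\qquad D=N(G-G_0).
\]
Then $D[f]=\tr f-N\rho_0(f)$.

\medskip\noindent\emph{Integration by parts.}
Let $\chi$ be smooth, equal to one near the cut and to zero near the ends of $J$. For $w\in\Gamma$ put $\psi(x)=\chi(x)/(w-x)$. With $u=W\cdot\omega D[W]$, define
\begin{align}
A(w)&=\frac1N\sum_i\big(\psi(x_i)\,\partial_iH-\psi'(x_i)\big)\nonumber\\
&=\rho\big(\psi\,(NU'+u')\big)
-\lambda N\!\iint\frac{\psi(x)-\psi(y)}{x-y}\rho(dx)\rho(dy)+(\lambda-1)\rho(\psi').
\label{A}
\end{align}
The second line shows that $A=O(N)$ and $\partial_iA=O(1)$, uniformly on $J^N$ and in $w$. Since $e^{-H}$ is absolutely continuous in each $x_i$, we have $\br AF\ke=N^{-1}\br\sum_i\psi(x_i)\partial_iF\ke$ for smooth $F$. The choices $F=1$, $F=\bar A$ and $F=\tr g$ give
\begin{equation}
\br A\ke=0,\qquad \br\|A\|^2\ke=O(1),\qquad
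\br A\tr g\ke\to\rho_0(\psi g')\equiv g'G_0 .
\label{moments}
\end{equation}
The limit holds in norm, by bounded convergence.

By (iii) and equicontinuity in $w$, there are numbers $\epsilon_N\to0$ such that the following event $E$ has probability $1-o(N^{-2})$: every $x_i$ lies in the interior of $\{\chi=1\}$, and $|G-G_0|+|G'-G_0'|\le\epsilon_N$ on $\Gamma$. On $E$ the double integral in (\ref{A}) is $G^2$. Expanding around $G_0$ and using (\ref{Q}), we find
\begin{equation}
A\equiv QsD+u'G_0+(u'-\lambda D)(G-G_0)+(1-\lambda)G' .
\label{loop}
\end{equation}

\medskip\noindent\emph{Solving for $D$.}
For $\phi=\sum_{n\in\mathbb Z}\phi_nz^n$ define the bounded operators
\[
\Pi\phi=\sum_{n\ge1}(\phi_{-n}-\phi_n)z^{-n},\qquad T\phi=s^{-1}\Pi(\phi/Q).
\]
Both annihilate functions holomorphic on and inside $\Gamma$, because these are invariant under $z\to1/z$. The function $sD$ is holomorphic outside $\Gamma$ and vanishes at infinity, so $T(QsD)=D$. Using (\ref{Q}), $sg'=z\partial_zg$ and $dw=s\,dz/z$, we also get
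\[
B_g:=T(g'G_0)=\frac1{2\lambda s}\sum_{n\ge1}ng_nz^{-n},\qquad B_g[f]=C(f,g),
\]
and likewise with $W_\alpha$ in place of $f$ or $g$. Thus $T$ maps the first two terms of (\ref{loop}) to $LD$, where $L\phi=\phi+B_W\cdot\omega\,\phi[W]$. Since $(L\phi)[W]=\Omega\,\phi[W]$, the operator $L$ has the bounded inverse
\[
L^{-1}\phi=\phi-B_W\cdot\sigma\,\phi[W].
\]
Put $S=L^{-1}T$ and define $R$ by
\begin{equation}
D=SA+(\lambda-1)SG_0'+R .
\label{solved}
\end{equation}
By (\ref{loop}), $\|R\|\le{\rm const}\cdot\epsilon_N(\|D\|+1)$ on $E$. Off $E$ we have $\|R\|=O(N)$. Hence
\[
\br\|R\|^2\ke\le o(1)\,\big(\br\|D\|^2\ke+1\big).
\]
As $\br\|D\|^2\ke$ is finite, (\ref{moments}) and (\ref{solved}) now give $\br\|D\|^2\ke=O(1)$ and $\br\|R\|^2\ke\to0$. In particular $\tr g$ has bounded variance, so its covariance with $R[f]$ tends to zero. The middle term of (\ref{solved}) is not random. Therefore, by (\ref{moments}),
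\[
\br\tr f\,\tr g\ke_c=\big(S\br A\tr g\ke\big)[f]+o(1)\;\longrightarrow\;(L^{-1}B_g)[f].
\]
This limit equals $C(f,g)-C(f,W)\cdot\sigma\,C(W,g)$, which proves Theorem 2.

\section*{Appendix C}
\setcounter{equation}{0}
\renewcommand{\theequation}{C.\arabic{equation}}

Consider the example of \cite{IK}, with the potential $N\tr V+(\tr W)^2$, where $W=\gamma_2x^2/2+\gamma_4x^4/4$, and with the cut $[-b,b]$. The Chebyshev coefficients of $W$ with $n\ge1$ vanish except for
\[
w_2=\frac{\gamma_2b^2}{4}+\frac{\gamma_4b^4}{8},\qquad w_4=\frac{\gamma_4b^4}{32}.
\]
Here $\omega=2$ and $\Omega=1+(w_2^2+2w_4^2)/\lambda>0$, so (\ref{result}) reads
\begin{equation}
K(f,g)=C(f,g)-\frac{(w_2f_2+2w_4f_4)(w_2g_2+2w_4g_4)}{2\lambda\,(\lambda+w_2^2+2w_4^2)} .
\label{example}
\end{equation}

For a direct check take $\gamma_4=0$, $V=(2\lambda/b^2-\gamma_2^2b^2/8)\,x^2$ and $f=g=x^2$. The semicircle density on $[-b_t,b_t]$ is then a one-cut solution if
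\[
\frac{2\lambda}{b_t^2}=\frac{2\lambda}{b^2}+t+\frac{\gamma_2^2}{8}\,(b_t^2-b^2).
\]
This determines a smooth function $b_t$ with $b_0=b$, so the hypotheses of Theorem 1 hold. Since $\rho_t(x^2)=b_t^2/4$, we find
\begin{equation}
K(x^2,x^2)=\frac{2b^4}{16\lambda+\gamma_2^2b^4},
\end{equation}
in agreement with (\ref{example}). At fixed end points the answer depends on $\gamma_2$, and it is proportional to $1/\lambda$ only when $\gamma_2=0$.

\begin{thebibliography}{99}

\bibitem{Mehta} M.~L.~Mehta, \emph{Random Matrices}, 2nd ed., Academic Press, 1991.

\bibitem{AJM} J.~Ambj\o rn, J.~Jurkiewicz and Yu.~Makeenko, Phys. Lett. B251 (1990) 517.

\bibitem{BZ} E.~Br\'ezin and A.~Zee, \emph{Universality of the correlations between eigenvalues of large random matrices}, Nucl. Phys. B402 (1993) 613.

\bibitem{Bee} C.~W.~J.~Beenakker, \emph{Universality of Br\'ezin and Zee's spectral correlator}, Nucl. Phys. B422 (1994) 515, cond-mat/9310010.

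\bibitem{BeeRMP} C.~W.~J.~Beenakker, \emph{Random-matrix theory of quantum transport}, Rev. Mod. Phys. 69 (1997) 731.

\bibitem{DDSW} S.~R.~Das, A.~Dhar, A.~M.~Sengupta and S.~R.~Wadia, \emph{New critical behavior in $d=0$ large-$N$ matrix models}, Mod. Phys. Lett. A5 (1990) 1041.

\bibitem{IK} S.~Iso and A.~Kavalov, \emph{Breakdown of universality in random matrix models}, cond-mat/9703151.

\bibitem{ACMV} G.~Akemann, G.~M.~Cicuta, L.~Molinari and G.~Vernizzi, \emph{Non-universality of compact support probability distributions in random matrix theory}, cond-mat/9904446.

\bibitem{BIPZ} E.~Br\'ezin, C.~Itzykson, G.~Parisi and J.-B.~Zuber, \emph{Planar diagrams}, Commun. Math. Phys. 59 (1978) 35.

\bibitem{Joh} K.~Johansson, \emph{On fluctuations of eigenvalues of random Hermitian matrices}, Duke Math. J. 91 (1998) 151.

\bibitem{LP} M.~Ledoux and I.~Popescu, \emph{The one dimensional free Poincar\'e inequality}, arXiv:1105.2031.

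\bibitem{MOR} A.~Mart\'{\i}nez-Finkelshtein, R.~Orive and E.~A.~Rakhmanov, \emph{Phase transitions and equilibrium measures in random matrix models}, arXiv:1302.3647.

\bibitem{BGK} G.~Borot, A.~Guionnet and K.~K.~Kozlowski, \emph{Large-$N$ asymptotic expansion for mean field models with Coulomb gas interaction}, arXiv:1312.6664.

\bibitem{Riesz} M.~Riesz, \emph{Sur les fonctions conjugu\'ees}, Math. Z. 27 (1928) 218.

\bibitem{LLW} G.~Lambert, M.~Ledoux and C.~Webb, \emph{Quantitative normal approximation of linear statistics of $\beta$-ensembles}, Ann. Probab. 47 (2019) 2619.

\bibitem{AHMP} J.~Angst, R.~Herry, D.~Malicet and G.~Poly, \emph{Sharp total variation rates of convergence for fluctuations of linear statistics of $\beta$-ensembles}, arXiv:2403.17211.

\bibitem{BMP} P.~Bourgade, K.~Mody and M.~Pain, \emph{Optimal local law and central limit theorem for $\beta$-ensembles}, arXiv:2103.06841.

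\end{thebibliography}

\end{document}
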